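# Continuous Phase Feedback in a Bounded Output CPG Improves the Worst Case of at Most One Joint

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Central Pattern Generator (CPG) can feed the joint errors back to its phase, so that the robot joins a periodic motion at a convenient point instead of chasing a clock. This paper determines what such feedback can gain in the worst case over a box of initial states. We allow every generator whose output depends continuously on the initial state, with any number of internal states, and every feasible $\mathcal C^3$ periodic trajectory. For arbitrary costs assigned to the individual joints, we prove that optimal tracking of one fixed clock is at least as good on all joints but one, up to a second-order change in a small tolerance. Under position and velocity limits alone, we find the optimal worst-case settling time of $n\ge2$ joints exactly, and approach it by an explicit oscillator with $2n+1$ states. This time equals that of the best clock whenever the two slowest joints need equally long to cross their ranges. Finally, we let a supervisor choose among $m$ generators. For joints with equal crossing times, the supremum of the speed-up over the best clock is $1$ for $m=1$, exactly $2$ for $2\le m\le n/2$, finite for $m<n$, and infinite for $m\ge n$.

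## I. Introduction

Rhythmic tasks, such as walking and repetitive rehabilitation, require an online generator that leads the robot from its current state to a periodic trajectory computed offline. In *trajectory tracking*, the generator pursues a point that moves along the trajectory according to a clock. In *limit cycle tracking*, it may reach the trajectory at any phase. In this paper, we determine the worst-case value of this freedom.

Pasandi, Sadeghian, Keshmiri and Pucci [1] designed an integrated CPG with $2n+1$ states for a robot with $n$ joints. Its output converges globally and respects position and velocity limits. A single phase state collects the errors of all joints through a gain $\gamma$. The value $\gamma=0$ gives trajectory tracking, and large values give limit cycle tracking. In a simulated transition from standing to walking, the second mode converged faster at equal effort.

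That design leaves three questions: (i) how much of this advantage can be guaranteed over all initial states, (ii) what is the least settling time of a CPG with bounded output, and (iii) whether more internal states or switching logic can reduce it.

We address them with four results.

1. For every continuous generator started from a product of convex sets, some fixed clock matches its worst-case cost on at least $n-1$ joints. The comparison relaxes a small tolerance $\epsilon$ to $\epsilon+O(\epsilon^2)$.
2. For convex costs and polygonal sets, the arrival phase can be chosen from the initial state of one joint without raising any joint's worst-case cost, with the same relaxation.
3. Under the position and velocity limits of [1], we give a formula for the optimal settling time. An oscillator of the same dimension as that of [1] approaches it, so additional states do not help.
4. For joints with equal crossing times, an unbounded speed-up over the best clock becomes possible exactly when a supervisor has at least $n$ generators to choose from.

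These are worst-case statements, and the benchmark is the best trajectory tracking. They do not contradict the comparison of two particular runs in [1].

Section II reviews earlier work, and Sections III and IV fix the setting. Section V presents the limit on phase feedback. Section VI gives the oscillator and the optimal settling time, and Section VII treats banks of generators. Section VIII evaluates the bounds on examples, and Section IX concludes. The proofs are in the appendices.

## II. Related Work

The closest results fall into four groups.

1. **Programmable oscillators.** Rhythmic movement primitives [2] drive the output by a phase oscillator. The CPGs of [3], [1] combine phase feedback with output limits, using a parametrization from [4]. Gradient updates of a path parameter also appear in maneuvering control [5]. These works establish convergence of particular designs.
2. **Performance limits of path following.** Aguiar, Hespanha and Kokotović [6] showed that a free timing law removes the $L_2$ limitation caused by nonminimum phase zeros. Miller and Middleton [7] bounded the achievable path following performance of linear multivariable plants. The limit found here has a different cause, and is present for decoupled, fully actuated joints.
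3. **Topological obstructions.** A limit cycle cannot be globally asymptotically stable in Euclidean space [8]. Yao et al. [9] restore global convergence by one unbounded extra coordinate, which plays the role of the phase in [1]. Our bounds persist with any number of extra coordinates. Counting continuous rules, as in Section VII, follows the viewpoint of Farber [10].
4. **Time-optimal online generation.** Methods such as [11] reach a given target state in minimum time. Here the target is a closed curve, and the difficulty is to select the arrival point continuously.

Our tools are known. Appendix A uses a continuous version of the one-player-at-a-time walk of Kearns and Mansour [12, Lemma 7]. The slice intervals of Appendix B resemble the option sets used in dictatorship theorems [13]. Appendix E uses Lebesgue's covering theorem. The oscillator combines the coordinates of [1] with a standard fixed-time reaching law [14]. To our knowledge, the one-joint limit, the optimal settling time and the bounds for banks are new.

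## III. Notations and Definitions

- $\|\cdot\|$ is the maximum norm, and the number of joints is $n\ge2$.
- Each joint position is measured from the middle of its range and divided by its speed limit. The state $x_i=(y_i,\dot y_i)$ of joint $i$ must then stay in $Q_i=(-a_i,a_i)\times(-1,1)$. Thus $2a_i$ is the *crossing time* of that joint.
- The joints are ordered so that $a_1\ge\dots\ge a_n>0$. We put $\mathcal Q=\prod_iQ_i$ and $B=\prod_i[-a_i,a_i]$.
- The desired trajectory $f:\mathbb R\to\mathbb R^n$ is a nonconstant $\mathcal C^3$ function with least period $T$. We put $q_i=(f_i,f_i')$ and $q=(q_1,\dots,q_n)$. Throughout, $f$ is *feasible*, meaning that $q(\theta)\in\mathcal Q$ for all $\theta$.
- $L_1=\max\|q'\|$ and $L_2=\max\|q''\|$.
- $\mathbb T=\mathbb R/T\mathbb Z$ is the circle of phases, with arc distance $d_{\mathbb T}$.
- The *multiplicity* of a family of sets is the largest number of members with a common point.

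## IV. Background

### A. Generators

A *motion* of joint $i$ is a $\mathcal C^1$ function $y_i:[0,\infty)\to\mathbb R$ whose state stays in $Q_i$. Let $X=\prod_iX_i\subset\mathcal Q$ be a set of initial states. A *generator* on $X$ assigns to each $x\in X$ motions $y_i(\cdot\,;x)$ starting from $x_i$, such that $(t,x)\mapsto(y,\dot y)(t;x)$ is continuous.

Consider a CPG given by a locally Lipschitz differential equation of any dimension, with $(y,\dot y)$ a continuous function of its state. It is a generator if its solutions exist for all time and respect the limits, and its initial internal state is constant or continuous in $x$. The CPG of [1] has this form for every finite $\gamma$.

### B. Settling

For a deadline $\tau>0$, the error of a motion with respect to the *arrival phase* $\theta$ is
$$
\operatorname{err}_i(y_i,\theta)=\max_{0\le t\le H}\big\|(y_i,\dot y_i)(\tau+t)-q_i(\theta+t)\big\|.
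$$
It is $L_1$-Lipschitz in $\theta$. In general we take $H=T$, so that one cycle is observed. If $q$ is injective on $\mathbb T$ and $q'$ never vanishes, all results also hold with $H=0$.

A generator *$(\tau,\epsilon)$-settles from $x$* if some $\theta$ gives $\operatorname{err}_i(y_i(\cdot\,;x),\theta)\le\epsilon$ for all $i$. For $H=0$, this only asks that the state be within $\epsilon$ of the limit cycle at time $\tau$. In trajectory tracking, the same $\theta$ must serve for every $x$.

### C. Cost of Trajectory Tracking

A *cost* $J_i$ is any function from the motions of joint $i$ to $[0,\infty]$. Examples are the effort $\int_0^\tau\ddot y_i^2\,dt$, the peak acceleration and the distance travelled. Hard acceleration or jerk limits are imposed through the value $\infty$. With $\inf\emptyset=\infty$, define
$$
c_i(x_i,\theta,\epsilon)=\inf\{J_i(y_i):\ y_i\text{ starts from }x_i,\ \operatorname{err}_i(y_i,\theta)\le\epsilon\},
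$$
$$
C_i(\theta,\epsilon)=\sup_{x_i\in X_i}c_i(x_i,\theta,\epsilon).
$$
The *clock cost* $C_i$ is the optimal worst-case cost when joint $i$ tracks the fixed reference $f_i(\theta+t-\tau)$ on its own.

### D. Coverings

**Lebesgue's theorem** (see [15, Theorem 4.1]). If a box in $\mathbb R^d$ is covered by finitely many closed sets with multiplicity at most $d$, then one of them meets two opposite facets.

**Shifted grids.** For $h>0$, the space $\mathbb R^d$ is covered by $d+1$ locally finite families of closed cubes of side less than $h$, the cubes of each family being disjoint. For $l=0,\dots,d$, family $l$ is formed by the points whose coordinates all lie at distance at least $h/(3d+3)$ from $h(\mathbb Z+l/(d+1))$. Each coordinate of a point excludes at most one family, so the families cover $\mathbb R^d$.

## V. Limit of Phase Feedback

In this section, we compare an arbitrary generator with a clock. The constants $\epsilon_0,\lambda>0$ below depend only on $f$ and $H$, and we write $\epsilon'=\epsilon+\lambda\epsilon^2$.

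**Theorem 1.** For a generator on $X=\prod_iX_i$ and arbitrary costs $J_i$, assume that

- A1.1) each $X_i$ is nonempty and convex, and
- A1.2) the generator $(\tau,\epsilon)$-settles from every $x\in X$, where $0<\epsilon<\epsilon_0$.

Then there are a phase $\theta$ and a joint $j$ such that

1. $\sup_{x\in X}J_i(y_i(\cdot\,;x))\ge C_i(\theta,\epsilon')$ for every $i\ne j$;
2. these bounds are approached simultaneously: one sequence $x^\nu\in X$ satisfies $\liminf_\nu J_i(y_i(\cdot\,;x^\nu))\ge C_i(\theta,\epsilon')$ for all $i\ne j$;
3. $\sup_{x\in X}\sum_iJ_i(y_i(\cdot\,;x))\ge\sum_{i\ne j}C_i(\theta,\epsilon')$.

Appendix A contains the proof. Item 3 says that phase feedback saves at most one joint's share of the total clock cost, whatever the gain or the internal dimension. Theorem 4 will show that the exceptional joint cannot be removed from the statement.

For convex costs, one joint can also be put in charge of the phase.

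**Theorem 2.** In addition to A1.1 and A1.2, assume that

- A2.1) each $X_i$ is a compact polygon or segment, and
- A2.2) each $J_i$ is convex.

Then there are a joint $j$, a continuous function $\psi:X_j\to\mathbb R$ and a generator $\tilde y$ on $X$ such that, for every $i$,

1. $\tilde y_i(\cdot\,;x)$ depends only on $x_i$ and $x_j$;
2. $\operatorname{err}_i(\tilde y_i(\cdot\,;x),\psi(x_j))\le\epsilon'$ for all $x\in X$;
3. $\sup_xJ_i(\tilde y_i(\cdot\,;x))\le\sup_xJ_i(y_i(\cdot\,;x))$.

Appendix B contains the proof. All costs listed in Section IV-C are convex. For them, collecting the errors of all joints in the phase has no worst-case advantage over reading one joint once.

**Remark 1.** Under A2.1 and A2.2, finite clock costs are themselves approached by a generator. Choose nearly optimal motions from the vertices of $X_i$ and interpolate them barycentrically. Hence the benchmark in Theorem 1 does not rely on discontinuous choices.

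## VI. Minimum-Time Bounded Output Oscillator

From here to the end of Section VII, we impose only the position and velocity limits and take $X=\mathcal Q$. We first construct an oscillator that reaches any prescribed phase almost as early as the speed limits allow.

For each joint, with the index omitted, use the coordinates of [1]:
$$
y=a\tanh s_1,\quad \dot y=\tanh s_2,\qquad g_p=\tanh^{-1}(f/a),\quad g_v=\tanh^{-1}f'.
$$
For a gain $k>0$, put $\sigma=s_2-g_v(\varphi)+k\,(s_1-g_p(\varphi))$ and consider
$$
\begin{cases}
\dot s_1=a^{-1}\cosh^2(s_1)\tanh s_2,\\
\dot s_2=g_v'(\varphi)-k\big(\dot s_1-g_p'(\varphi)\big)-k\sinh\sigma,\\
\dot\varphi=1.
\end{cases}\tag{1}
$$
All joints share $\varphi$, so (1) has $2n+1$ states.

**Theorem 3.** For every feasible $f$, the oscillator (1) has the following properties.

1. For every $k>0$, the shape states $s_1,s_2$ are bounded and the output stays in $\mathcal Q$.
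2. For every $k>0$, the trajectory $q(\varphi(0)+t)$ is stable and attracts all initial states in $\mathcal Q$.
3. For all $\tau,\epsilon>0$ there is $k_0$ such that, for $k\ge k_0$, every solution with $\|y(0)-f(\varphi(0)+\tau)\|\le\tau$ satisfies
$$
\|(y,\dot y)(t)-q(\varphi(t))\|\le\epsilon\qquad\text{for all }t\ge\tau+\epsilon.
$$

Appendix C contains the proof. The condition in item 3 is also necessary for arriving at time $\tau$ at unit speed.

**Remark 2.** In our units, convergence is proved in [1] under the restriction $|f_i'|\le1-f_i^2/a_i^2$. A saturation is proposed there for other trajectories, without a convergence proof. Theorem 3 needs no such restriction. As in [1], the acceleration is not limited.

Let $\tau_1$ be the infimum of the deadlines $\tau$ such that, for every $\epsilon>0$, some generator $(\tau,\epsilon)$-settles from all of $\mathcal Q$. Let $\tau_c$ be the same infimum when the arrival phase must be independent of the initial state.

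**Theorem 4.** For every feasible $f$, the following results hold.

1. $\tau_c=\min_\theta\max_i\big(a_i+|f_i(\theta)|\big)$.
2. With the infimum taken over continuous $\psi:[-a_1,a_1]\to\mathbb R$,
$$
\tau_1=\inf_\psi\ \max_{|u|\le a_1}\ \max\Big\{|f_1(\psi(u))-u|,\ \max_{i\ge2}\big(a_i+|f_i(\psi(u))|\big)\Big\}.\tag{2}
$$
This value is approached by (1) with large $k$ and an initial phase $\varphi(0)=\psi(y_1(0))-\tau$.
3. $\tau_1\ge a_2$ and $\tau_c=\max\{\tau_1,a_1\}$. In particular, $\tau_1=\tau_c$ if $a_1=a_2$.
4. $\tau_c/\tau_1\le a_1/a_2$. For any joint limits, some feasible $f$ gives equality.

Appendix D contains the proof. By item 3, phase feedback shortens the worst-case settling time only if one joint is strictly the slowest and $\tau_c=a_1$.

**Remark 3.** The lower bounds use only initial states at rest. They apply equally to a smaller box of initial positions, with the origin at its center and $a_i$ its ordered half-widths. They are therefore not caused by states near the joint limits.

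## VII. Bank of Central Pattern Generators

The preceding limits rest on continuity. We now allow a supervisor to inspect the initial state and start one of $m$ generators, by an arbitrary rule. An example is the CPG of [1] with the best of $m$ initial phases.

Let $\tau_m$ be the infimum of the deadlines $\tau$ with the following property: for every $\epsilon>0$, there are $m$ generators such that from each $x\in\mathcal Q$ at least one of them $(\tau,\epsilon)$-settles. The worst-case time needed to reach the nearest point of the curve is
$$
\tau_\infty=\max_{y\in B}\min_\theta\|y-f(\theta)\|.
$$

**Theorem 5.** For every feasible $f$,

1. $\tau_m\ge a_{2m}$ if $m\le n/2$;
2. $\tau_m\ge a_n/(2b)$ if $n/2<m<n$, where $b=\lceil m/(n-m)\rceil$;
3. $\tau_m\ge\tau_\infty$ for all $m$, with equality if $m\ge n+1$.

Moreover, let $a_1=\dots=a_n$ and $H=T$. Then the speed-up $S_m=\sup_f\tau_c/\tau_m$, taken over all feasible $f$, is as follows.

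| Number of generators | Speed-up over the best clock |
|---|---|
| $m=1$ | $S_m=1$ |
| $2\le m\le n/2$ | $S_m=2$ |
| $n/2<m<n$ | $2\le S_m\le1+2b$ |
| $m\ge n$ | $S_m=\infty$ |

Appendix E contains the proof. One binary decision can nearly halve the settling time. No trajectory allows a larger factor until the bank has more than $n/2$ members.

## VIII. Validation

This section evaluates the theorems by direct calculation. No new experiment is reported.

### A. The Robots Used in [1]

The Kuka iiwa arm has four joints with range $\pm170^\circ$ and three with range $\pm120^\circ$, all limited to $40^\circ/\mathrm s$. Thus $a_1=\dots=a_4=4.25$ s and $a_5=a_6=a_7=3$ s. The biped has five joints with a range of $180^\circ$ and one with $60^\circ$, all limited to $180^\circ/\mathrm s$. Thus $a_1=\dots=a_5=0.5$ s.

Both robots have $a_1=a_2$. By Theorem 4, no continuous CPG has a smaller worst-case settling time than the best clock on either robot, for any feasible trajectory. By Theorem 5, the arm still needs at least $4.25$ s with two CPGs, and at least $3$ s with three.

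### B. Total Joint Travel

Let $a_i=a$, let $X$ consist of all states at rest, and take $\tau>2a$ and $J_i=\int_0^\tau|\dot y_i|\,dt$. Consider the travelling wave $f_i(t)=r\cos(\omega t+2\pi i/n)$, with $0<r<a$ and $0<r\omega<1$. Uniformly in $\theta$, we have $\sum_i|f_i(\theta)|=2rn/\pi+O(a)$.

A clock can move each joint monotonically to a point just before $f_i(\theta)$ and then accelerate along the curve. Its travel is arbitrarily close to $\sum_i|y_i(0)-f_i(\theta)|$, whose worst case is $n(a+2r/\pi)+O(a)$.

Since $C_i(\theta,\epsilon')\ge a+|f_i(\theta)|-\epsilon'$, Theorem 1 shows that every generator needs at least $n(a+2r/\pi-\epsilon')-O(a)$. As $\epsilon\to0$, continuous phase feedback thus saves only a fraction $O(1/n)$.

In contrast, the better of two clocks half a period apart needs arbitrarily little more than $na$, because $|y_i-f_i|+|y_i+f_i|\le2a$. For large $n$ and $r$ near $a$, this saves about $39\%$.

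## IX. Conclusion

We have bounded the worst-case advantage of limit cycle tracking over trajectory tracking for all continuous generators. On a box of initial states, the advantage is confined to one joint. Under position and velocity limits, the optimal settling time is (2), and $2n+1$ states suffice to approach it. Further improvement requires discontinuous decisions.

The results assume a product set of initial states and costs attached to individual joints. They do not cover coupled torque costs or averages over initial states, and the unfavorable states may occupy little volume. The exact value of $S_m$ for $n/2<m<n$ remains open.

## Appendix A: Proof of Theorem 1

### A. A continuous arrival phase

**Lemma 1.** There are $\epsilon_0,\lambda_0>0$, depending only on $f$ and $H$, with the following property. Let $0<\epsilon<\epsilon_0$, and let $F\subset X$ be the set from which a given generator $(\tau,\epsilon)$-settles. Then $F$ is closed in $X$, and there is a continuous $\vartheta:F\to\mathbb T$ with
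$$
\operatorname{err}_i(y_i(\cdot\,;x),\vartheta(x))\le\epsilon_1:=\epsilon+\lambda_0\epsilon^2\qquad\text{for all }i\text{ and }x\in F.\tag{3}
$$

*Proof.* In $C([0,H],\mathbb R^{2n})$ with the supremum norm, put $\Phi(\theta)=q(\theta+\cdot)$ and $U(x)=(y,\dot y)(\tau+\cdot\,;x)$. The map $U$ is continuous, so $F=\{x:\min_\theta\|U(x)-\Phi(\theta)\|\le\epsilon\}$ is closed.

The map $\Phi$ is injective on $\mathbb T$. Taylor's formula gives
$$
\|\Phi(\theta+h)-\Phi(\theta)\|\ge\mu_0|h|-L_2h^2/2,
$$
where $\mu_0=L_1>0$ if $H=T$, and $\mu_0=\min\|q'\|>0$ if $H=0$. By compactness, there is $\mu>0$ with $\|\Phi(\theta)-\Phi(\theta')\|\ge\mu\,d_{\mathbb T}(\theta,\theta')$ for all phases. Set $\epsilon_0=\min\{1,\mu T/16\}$.

For $x\in F$, consider the weight
$$
w_x(\theta)=\max\{0,\ \epsilon+\epsilon^2-\|U(x)-\Phi(\theta)\|\}.
$$
It is not identically zero, and its support has diameter $\ell\le4\epsilon/\mu<T/4$. The support therefore lies in an arc of length $\ell$ whose endpoints belong to the support. The integral $\int_{\mathbb T}w_x(\theta)\exp(2\pi\mathrm i\theta/T)\,d\theta$ is nonzero and continuous in $x$. Write its argument as $2\pi\vartheta(x)/T$. Then $\vartheta$ is continuous, and $\vartheta(x)$ lies in that arc.

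At both endpoints of the arc, $\Phi$ is within $\epsilon+\epsilon^2$ of $U(x)$. By the error bound for linear interpolation, $\Phi(\vartheta(x))$ is within $L_2\ell^2/8$ of a convex combination of these two values. Hence (3) holds with $\lambda_0=1+2L_2/\mu^2$. ∎

We set $\lambda=\lambda_0+2$, so that $\epsilon'=\epsilon_1+2\epsilon^2$. Under A1.1 and A1.2, the set $F=X$ is convex. Thus $\vartheta$ lifts to a continuous function $G:X\to\mathbb R$.

### B. An initial state that is unfavorable for all joints but one

Choose an integer $N$ such that $h=T/N$ satisfies $L_1h\le\epsilon^2$. For $\nu\in\mathbb N$ and $l\in\mathbb Z$, choose points $\xi^{\nu,l}\in X$, periodic in $l$ with period $N$, such that for all $i$ and $l$
$$
c_i(\xi_i^{\nu,l},lh,\epsilon_1+\epsilon^2)\longrightarrow C_i(lh,\epsilon_1+\epsilon^2)\qquad(\nu\to\infty).
$$
The joints can be treated separately here because $X$ is a product.

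Define a continuous $T$-periodic path $\zeta_\nu:\mathbb R\to X$ as follows. On $[lh,(l+1)h]$ it goes from $\xi^{\nu,l}$ to $\xi^{\nu,l+1}$ in $n$ straight steps, each of which changes the state of one joint.

The function $G\circ\zeta_\nu$ is continuous and periodic, hence bounded. By the intermediate value theorem, it has a fixed point $\theta_\nu$. Put $x^\nu=\zeta_\nu(\theta_\nu)$, and choose $l_\nu$ with $\theta_\nu\in[l_\nu h,(l_\nu+1)h]$. For every joint $i$ other than the joint $j$ being moved,
$$
x_i^\nu=\xi_i^{\nu,\,l_\nu+\delta_i}\qquad\text{with }\delta_i\in\{0,1\}.
$$
After passing to a subsequence, $j$, the numbers $\delta_i$ and the phase $\theta=l_\nu h\in\mathbb T$ do not depend on $\nu$.

Since $G(x^\nu)=\theta_\nu$, inequality (3) shows that $y_i(\cdot\,;x^\nu)$ has error at most $\epsilon_1+\epsilon^2$ at the phase $\theta+\delta_ih$. Its cost is thus at least $c_i(x_i^\nu,\theta+\delta_ih,\epsilon_1+\epsilon^2)$. For $i\ne j$, we obtain
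$$
\liminf_\nu J_i(y_i(\cdot\,;x^\nu))\ge C_i(\theta+\delta_ih,\epsilon_1+\epsilon^2)\ge C_i(\theta,\epsilon').
$$
The last step holds because shifting the phase by $h$ adds at most $\epsilon^2$ to the error. This proves item 2. Items 1 and 3 follow, as the costs are nonnegative. ∎

## Appendix B: Proof of Theorem 2

### A. Choice of the leading joint

**Lemma 2.** Let $X=\prod_iX_i$ with nonempty compact convex factors, and let $G:X\to\mathbb R$ be continuous. Put $I_i(x_i)=\{G(x'):x'\in X,\ x'_i=x_i\}$. Then there are an index $j$ and a continuous $\psi:X_j\to\mathbb R$ such that $\psi(x_j)\in I_i(x_i)$ for all $x\in X$ and all $i$.

*Proof.* Each $I_i(x_i)$ is a compact interval. Define
$$
\alpha_i=\inf_{x_i}\max I_i(x_i),\qquad\beta_i=\sup_{x_i}\min I_i(x_i).
$$
Slices of $X$ that fix different joints intersect, and so do their intervals. Hence $\beta_i\le\alpha_l$ whenever $i\ne l$. If also $\beta_i\le\alpha_i$ for every $i$, the constant $\psi=\max_i\beta_i$ lies in all the intervals.

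Otherwise $\alpha_j<\beta_j$ for some $j$. For $i\ne j$ we then have $\beta_i\le\alpha_j<\beta_j\le\alpha_i$, so $[\alpha_j,\beta_j]\subset I_i(x_i)$ for every $x_i$. Fix all joints other than $j$ arbitrarily, and let $\psi(x_j)$ be the point of $[\alpha_j,\beta_j]$ nearest to the resulting value of $G$. This function is continuous. The interval $I_j(x_j)$ contains that value of $G$, has minimum at most $\beta_j$, and has maximum at least $\alpha_j$. Therefore it also contains $\psi(x_j)$. ∎

### B. Construction of the generator

Apply Lemma 2 to the lift $G$ of Appendix A. Triangulate every $X_i$, with $X_j$ divided so finely that $\psi$ varies by at most $\epsilon^2/L_1$ on each simplex. Let $w_v$ denote the barycentric coordinate of a vertex $v$.

For each vertex $p$ of $X_j$, Lemma 2 gives $x'\in X$ with $x'_j=p$ and $G(x')=\psi(p)$. Put $z_j^p=y_j(\cdot\,;x')$. For $i\ne j$ and each vertex $v$ of $X_i$, it gives $x''\in X$ with $x''_i=v$ and $G(x'')=\psi(p)$. Put $z_i^{p,v}=y_i(\cdot\,;x'')$. Define
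$$
\tilde y_j=\sum_pw_p(x_j)\,z_j^p,\qquad
\tilde y_i=\sum_{p,v}w_p(x_j)\,w_v(x_i)\,z_i^{p,v}\quad(i\ne j).
$$
These functions start from $x$ and depend continuously on it. They are motions because each $Q_i$ is convex, and they satisfy item 1.

By (3), each motion with positive weight has error at most $\epsilon_1$ at $\psi(p)$, hence at most $\epsilon_1+\epsilon^2$ at $\psi(x_j)$. Convexity of the error gives item 2, and convexity of $J_i$ gives item 3. ∎

## Appendix C: Proof of Theorem 3

It suffices to treat one joint. Since $f$ is $\mathcal C^3$ and feasible, the right side of (1) is $\mathcal C^1$, and $g_p,g_v$ are bounded.

### A. The shape states are bounded

System (1) gives $\dot\sigma=-k\sinh\sigma$, so $\tanh(\sigma(t)/2)=\exp(-kt)\tanh(\sigma(0)/2)$. Thus $|\sigma|$ is nonincreasing, and for every initial state
$$
|\sigma(t)|\le2\tanh^{-1}(\exp(-kt)),\qquad t>0.\tag{4}
$$
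Along a solution, $s_2+ks_1=\sigma+g_v+kg_p$ is bounded. As $\dot s_1$ has the sign of $s_2$, the quantity $|s_1|$ decreases whenever it is large enough. Hence $s_1$ and $s_2$ are bounded, the solution exists for all $t\ge0$, and item 1 holds.

### B. The desired trajectory is stable and attractive

Put $e=y-f(\varphi)$, $E=s_1-g_p(\varphi)$ and $M=\max|g_v|$. The errors $e$ and $E$ have the same sign, and $|e|\le a|E|$. Since $\max|f|<a$, there are $e_0,L>0$, independent of $k$, with $|E|\le L|e|$ whenever $|e|\le e_0$. Moreover,
$$
\dot e=\tanh(g_v+\sigma-kE)-\tanh g_v.
$$
For $\rho>0$, let $\kappa(\rho)=\rho/\cosh^2(M+\rho)$. While $|\sigma|\le\rho$, the mean value theorem gives
$$
|e|\ge2a\rho/k\ \Longrightarrow\ \tfrac{d}{dt}|e|\le-\kappa(\rho),\tag{5}
$$
$$
|e|\le2a\rho/k\le e_0\ \Longrightarrow\ |\dot e|\le(1+2aL)\rho.\tag{6}
$$
The set $\{|\sigma|\le\rho,\ |e|\le2a\rho/k\}$ is a neighborhood of the desired state, uniformly in $\varphi$. By (4) and (5), it is forward invariant and every solution enters it. By (6), both $e$ and $\dot e$ are $O(\rho)$ there for small $\rho$. Item 2 follows.

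### C. The deadline is met

Put $\rho=\epsilon/(1+2aL)$, $\eta=\min\{\epsilon\kappa(\rho),\tau\}$ and $t_1=\eta/4$. For all large $k$,
$$
2\tanh^{-1}(\exp(-kt_1))\le\rho,\qquad
\frac{2a\rho}{k}\le\min\{\eta,e_0,\epsilon\},\qquad
\tanh\Big(\frac{k\eta}{a}-M-\rho\Big)\ge1-\frac{\eta}{2\tau}.
$$
Then $|\sigma|\le\rho$ from time $t_1$ onward, for every initial state.

Suppose that $e(\tau)>\eta$. By (5), $e>\eta$ throughout $[t_1,\tau]$. On that interval, $\dot y=\tanh(g_v+\sigma-kE)\le-(1-\eta/(2\tau))$. Therefore
$$
y(\tau)\le y(0)+t_1-(\tau-t_1)\Big(1-\frac{\eta}{2\tau}\Big)\le y(0)-\tau+\eta\le f(\varphi(\tau))+\eta,
$$
which is a contradiction. The case $e(\tau)<-\eta$ is symmetric, so $|e(\tau)|\le\eta$.

By (5), we have $|e|\le2a\rho/k\le\epsilon$ for all $t\ge\tau+\eta/\kappa(\rho)$, and hence for all $t\ge\tau+\epsilon$. At these times (6) gives $|\dot e|\le\epsilon$. ∎

## Appendix D: Proof of Theorem 4

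### A. Reduction to a covering problem

**Lemma 3.** Let $m\ge1$ and $\rho>0$.

(a) If $\rho>\tau_m$, then $B$ is a union of closed sets $F_1,\dots,F_m$ with continuous maps $\vartheta_l:F_l\to\mathbb T$ such that $\|f(\vartheta_l(y))-y\|\le\rho$ on $F_l$.

(b) If continuous functions $G_1,\dots,G_m:B\to\mathbb R$ satisfy $\min_l\|f(G_l(y))-y\|\le\rho$ on $B$, then $\tau_m\le\rho$.

*Proof.* (a) Take an achievable deadline $\tau<\rho$. Choose $\epsilon<\epsilon_0$ and $r\in(0,1)$ with $\tau+\epsilon_1+(1-r)a_1\le\rho$, and take $m$ generators for $(\tau,\epsilon)$. Let $F_l$ consist of those $y\in B$ for which generator $l$ settles from rest at $ry$. Lemma 1 shows that $F_l$ is closed and supplies $\vartheta_l$. No joint moves farther than $\tau$ before the deadline, so the bound follows from (3).

(b) Let generator $l$ be (1) with $\varphi(0)=G_l(y(0))-\rho$. By item 3 of Theorem 3, these generators meet any deadline $\tau>\rho$ with any tolerance, once $k$ is large. ∎

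### B. The clock

If one phase $\theta$ serves all initial states, then $|y_i-f_i(\theta)|\le\tau+\epsilon$ whenever $|y_i|<a_i$. Thus $\max_i(a_i+|f_i(\theta)|)\le\tau+\epsilon$. Conversely, the construction in Lemma 3(b) with a constant $G_1$ has a fixed arrival phase. This proves item 1.

### C. The optimal generator

Let $R$ be the right side of (2). Constant functions $\psi$ show that $R\le\tau_c$. Lemma 3(b) with $G_1(y)=\psi(y_1)$ shows that $\tau_1\le R$, and that (1) approaches $R$.

We need one observation. Suppose that a continuous $\psi:[-a_j,a_j]\to\mathbb R$ satisfies, for all $u$,
$$
|f_j(\psi(u))-u|\le\rho,\qquad a_i+|f_i(\psi(u))|\le\rho\quad(i\ne j).\tag{7}
$$
Then $f_j(\psi(a_j))\ge a_j-\rho$ and $f_j(\psi(-a_j))\le\rho-a_j$. By the intermediate value theorem, $|f_j(\psi(u))|\le\max\{\rho-a_j,0\}$ for some $u$. Using this phase in item 1 gives
$$
\tau_c\le\max\{\rho,a_j\}.\tag{8}
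$$

Now let $\rho>\tau_1$. The map from Lemma 3(a) lifts to a continuous $G:B\to\mathbb R$ with $\|f(G(y))-y\|\le\rho$. Lemma 2 yields $j$ and $\psi$ such that $|f_i(\psi(y_j))-y_i|\le\rho$ for all $y\in B$ and all $i$. Taking $y_i=\pm a_i$ for $i\ne j$ gives (7).

If $j=1$, then $R\le\rho$ by definition. If $j\ne1$, then (7) implies $\rho\ge a_1\ge a_j$, and (8) gives $R\le\tau_c\le\rho$. Thus $R\le\tau_1$, which proves item 2.

### D. Comparison with the clock

Formula (2) gives $\tau_1\ge a_2$. Applying (8) with $j=1$ to nearly optimal functions in (2) gives $\tau_c\le\max\{\tau_1,a_1\}$. Also $\tau_c\ge\tau_1$ and $\tau_c\ge a_1$. This proves item 3 and the inequality in item 4.

If $a_1=a_2$, every $f$ gives equality in item 4. Otherwise take
$$
f(t)=\big((a_1-a_2)\sin\omega t,\ 0,\dots,0\big),\qquad0<\omega<1/(a_1-a_2).
$$
Then $\tau_c=a_1$, while $\psi(u)=\omega^{-1}\arcsin(u/a_1)$ gives $\tau_1=a_2$. ∎

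## Appendix E: Proof of Theorem 5

For the lower bounds, fix $\rho>\tau_m$ and $h>0$, and take $F_l,\vartheta_l$ from Lemma 3(a). Since $\|f'\|<1$, the preimage under $\vartheta_l$ of an arc of length at most $h$ lies in a closed cube of side $2\rho+h$.

### A. At most $n/2$ generators

Cover $\mathbb T$ by finitely many closed arcs of length at most $h$, with multiplicity two. Their preimages under all the maps $\vartheta_l$ form a closed cover of $B$ with multiplicity at most $2m$. Restrict this cover to the box where $y_i=0$ for $i>2m$. Lebesgue's theorem gives $2a_{2m}\le2\rho+h$. Letting $h\to0$ and $\rho\to\tau_m$ proves item 1.

### B. Fewer than $n$ generators

By Tietze's theorem, extend $y\mapsto d_{\mathbb T}(\vartheta_l(y),0)$ to a continuous function $p_l:B\to\mathbb R$. Partition the $m$ indices into $n-m$ nonempty groups of size at most $b$.

For a group $P$ of size $d$, pull the shifted grid cover of $\mathbb R^d$ back by the map $(p_l)_{l\in P}$, and intersect its members with $\bigcup_{l\in P}F_l$. This gives a finite closed cover of that union with multiplicity at most $d+1$.

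On any one member, each $\vartheta_l$ with $l\in P$ takes values, where it is defined, in two arcs of length at most $h$. The member therefore lies in a union of at most $2b$ closed cubes of side $2\rho+h$. Split the member according to the connected components of this union. The pieces are closed and disjoint, and each has diameter at most $2b(2\rho+h)$.

The pieces from all groups cover $B$ with multiplicity at most $m+(n-m)=n$. Lebesgue's theorem gives $2a_n\le2b(2\rho+h)$, which proves item 2.

### C. More than $n$ generators

Lemma 3(a) gives $\tau_m\ge\tau_\infty$. For the converse, take the $n+1$ families of the shifted grid cover of $\mathbb R^n$. In each cube meeting $B$, select a point of $B$ and a phase at which $f$ is within $\tau_\infty$ of that point.

On the cubes of family $l$, define $G_l$ to be the selected phase, and extend it continuously to $B$ by Tietze's theorem. Lemma 3(b) gives $\tau_{n+1}\le\tau_\infty+h$. Since $\tau_m$ is nonincreasing in $m$, item 3 follows.

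### D. Equal crossing times

Let $a_i=a$ for all $i$. Theorem 4 gives $S_1=1$. Taking $y=0$ in the definition of $\tau_\infty$ shows that
$$
\tau_c=a+\min_\theta\|f(\theta)\|\le a+\tau_\infty\le a+\tau_m.
$$
Hence $\tau_c/\tau_m\le1+a/\tau_m$, and items 1 and 2 give the upper bounds in the table.

For the lower bounds, let $0<h<a/2$. Any smooth closed curve in the interior of $B$ is feasible when traversed slowly enough.

First choose such a curve inside the connected shell $a-2h<\|y\|<a$, passing through the two points $\pm(a-h,0,\dots,0)$. Then $\tau_c>2a-2h$. Every point of $B$ is within $a$ of one of these two points, so Lemma 3(b) with two constant functions gives $\tau_2\le a$. Letting $h\to0$ shows that $S_m\ge2$ for $m\ge2$.

Next take the $n$ families of the shifted grid cover of $\mathbb R^{n-1}$. For each cube $K$ meeting $[-a,a]^{n-1}$, choose $z_K$ in the intersection. Let $f$ be a feasible closed curve that runs at constant nonzero speed along each of the finitely many segments
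$$
\{(1-h/a)(u,z_K):\ |u|\le a\}.
$$
For $y=(u,z)\in B$ with $z$ in a cube $K$ of family $l$, let $G_l(y)$ be the time at which the run for $K$ passes $(1-h/a)(u,z_K)$. The cubes of a family are disjoint, so $G_l$ is continuous on its closed domain and extends to $B$. On that domain, $\|f(G_l(y))-y\|\le2h$.

These domains cover $B$, so Lemma 3(b) gives $\tau_n\le2h$, whereas $\tau_c\ge a$. Hence $S_m=\infty$ for $m\ge n$. ∎
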